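# Optimal Policies from Maximum-Entropy Demonstrations with Finite or Convex Trajectory Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many demonstrations max-entropy Inverse Reinforcement Learning (IRL) needs to find an $\varepsilon$-optimal policy under a $d$-dimensional linear reward model. With $N$ trajectories per initial state, the answer for small $\varepsilon$ is $dN/\varepsilon^2$ up to logarithmic factors. The lower bound holds even under bounded coverage, so the dependence on $N$ in the bound of Zhu, Jordan and Jiao (2023) can be reduced but not removed. When the trajectories form a convex body in $\mathbb R^D$, we show that $N$ is replaced by $D^{2k}$ for concave polynomial rewards of degree $k$, and by $(D+R)^{2k}$ for general polynomial rewards of range $R$. Concave rewards with a single kink can require exponentially many demonstrations. For one initial state and rewards linear in the trajectory, the answer is $D^2\log(2d)/\varepsilon^2$ up to constants. All upper bounds are attained by the greedy policy of the maximum likelihood estimator (MLE), without pessimism or a coverage assumption.

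## 1 Introduction

One reason to learn a reward from human behavior is that optimizing it may give a policy better than the human. Max-entropy IRL (Ziebart et al., 2008) does this in three steps:

(a) Collect trajectories from a noisy demonstrator.

(b) Fit a reward by maximum likelihood.

(c) Compute a policy that maximizes the fitted reward.

In the standard model, transitions are deterministic and known. From an initial state $s\sim\rho$, the demonstrator chooses a trajectory $\tau\in\mathcal T(s)$ with probability proportional to $\exp(r_{\theta^\star}(s,\tau))$, where $r_\theta=\langle\theta,\phi\rangle$ and $\phi\in\mathbb R^d$. A policy $\pi$ is judged against the optimal trajectories:

$$\mathsf{SubOpt}(\pi)=\mathbb E_{s\sim\rho}\Big[\max_{\tau\in\mathcal T(s)}r_{\theta^\star}(s,\tau)-r_{\theta^\star}(s,\pi(s))\Big].$$

Imitation does not make this quantity small, since the demonstrator's own sub-optimality can grow linearly with the horizon.

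Zhu, Jordan and Jiao (2023, Theorem 6.2) study this criterion as part of their theory of learning from comparisons. From $n$ demonstrations, their pessimistic MLE has sub-optimality of order

$$\frac{N}{\gamma}\cdot\Lambda\cdot\sqrt{\frac dn},\qquad N=\sup_s|\mathcal T(s)|.\tag{1}$$

Here $1/\gamma$ is exponential in the size of the rewards, and $\Lambda$ is a coverage coefficient. The factor $N$ is typically exponential in the horizon, and it is infinite for continuous actions. They suggest that splitting a demonstration into pairwise comparisons could improve it. In this paper, we find how far any method can improve (1).

### 1.1 Main Results

The notation $\widetilde\Theta$ hides logarithmic factors and constants that depend on the degree $k$.

**Finite Trajectory Sets.** The factor $N\Lambda/\gamma$ in (1) can be replaced by $\sqrt N$, and this is the limit.

**Theorem 1.1 (Informal).** *For small $\varepsilon$, the minimax number of demonstrations is $\widetilde\Theta(dN/\varepsilon^2)$. The greedy MLE policy attains it. The lower bound holds even when $\Lambda=O(1)$.*

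**Convex Trajectory Sets.** Linear dynamics with convex constraints make $\mathcal T(s)$ a convex body in $\mathbb R^D$, where $D$ is the horizon times the action dimension. The demonstrator may then visit a neighborhood of the optimum with probability exponentially small in $D$. Nevertheless, polynomially many demonstrations suffice.

**Theorem 1.2 (Informal).** *Suppose the total reward has range at most $R$. The minimax number of demonstrations is as follows.*

| Reward as a function of $\tau$ | Demonstrations |
|---|---|
| Concave polynomial of degree $k\ge1$ | $\widetilde\Theta\big(dD^{2k}/\varepsilon^2+dR/\varepsilon\big)$ |
| Polynomial of degree $k\ge2$, with $D>2k$ | $\widetilde\Theta\big(d(D+R)^{2k}/\varepsilon^2\big)$ |
| Concave with two linear pieces | $\Omega\big(d\,2^D/\varepsilon^2\big)$ |

In particular, the tight dependence on the horizon $H$ is $H^2$ for constrained linear problems and $H^4$ for constrained linear-quadratic problems.

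**A Single Initial State.** When every demonstration starts from the same state, the dependence on $d$ becomes logarithmic, and we obtain the rate up to universal constants.

**Theorem 1.3 (Informal).** *For rewards linear in $\tau$, with no bound on $\theta^\star$, the minimax number of demonstrations is $\Theta(D^2\log(2d)/\varepsilon^2)$. When $d=D$, every convex body requires $\Omega(D^2/\varepsilon^2)$.*

### 1.2 Related Work

**Sample Complexity of Max-Entropy IRL.** The closest work after Zhu, Jordan and Jiao (2023) is that of Schlaginhaufen and Kamgarpour (2026). They prove $O(1/n)$ bounds on the trajectory KL divergence and on the squared parameter error in the Hessian norm, with a local minimax lower bound for the latter. Their bounds allow misspecification and do not count trajectories, and their burn-in depends on the smallest Hessian eigenvalue. Those results concern recovery of the demonstrator's distribution and parameter. Our lower bounds show that the optimal policy can be exponentially harder to learn. To our knowledge, its minimax rates were not known for any of the classes above.

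**Imitation Learning and Inverse Optimization.** Rajaraman et al. (2020), Foster et al. (2024) and Joshi et al. (2025) compete with the demonstrator. Brown et al. (2019) outperform the demonstrator by using additional rankings. Fatemi et al. (2026) give tight bounds for inverse optimization from noiseless optimal decisions. Levine and Koltun (2012) develop max-entropy IRL algorithms for continuous control.

**Convex Geometry.** Restricting a polynomial to rays is a classical route to Remez inequalities (Brudnyi and Ganzburg, 1973); see also Carbery and Wright (2001). We use the self-concordance of the log-partition function (Bubeck and Eldan, 2015), in a manner familiar from Ostrovskii and Bach (2021). Theorem 1.3 reduces the statistical problem to the mean width of isotropic convex bodies. We then invoke the optimal upper bound of Bizeul (2026), which sharpens Milman (2015), and the slicing theorem of Klartag and Lehec (2025).

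## 2 Preliminaries

**Notations.** We write $|x|$ for the Euclidean norm, $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$, and $\mathsf{Hel}^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The positive constants $c,C$ are universal, while $c_k,C_k$ depend only on $k$. All may change from line to line.

A *convex body* is a compact convex set with nonempty interior. It is *isotropic* if its uniform distribution has mean zero and identity covariance. The support function and Gaussian width of a compact set $K$ are $h_K(u)=\max_{x\in K}\langle u,x\rangle$ and $w(K)=\mathbb E\,h_K(G)$, where $G\sim\mathcal N(0,I)$.

### 2.1 Deterministic Markov Decision Processes

We identify a trajectory with its action sequence, so a policy selects $\pi(s)\in\mathcal T(s)$, possibly at random. Let $\phi(s,\tau)\in\mathbb R^d$ be the sum of the features along $\tau$, assumed bounded and measurable. Put

$$r_\theta(s,\tau)=\langle\theta,\phi(s,\tau)\rangle,\qquad \mathsf{gap}_\theta(s,\tau)=\max_{\tau'}r_\theta(s,\tau')-r_\theta(s,\tau).$$

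An *environment* $\mathcal E=(\rho,\mathcal T,\phi,\Theta)$ includes a parameter set $\Theta\subset\mathbb R^d$. The learner knows $\mathcal E$. Outside Section 4, we make the following assumption.

**Assumption 2.1.** The set $\Theta$ is compact and convex. For some $R\ge1$, we have $\mathsf{gap}_\theta(s,\tau)\le R$ for all $\theta\in\Theta$, $s$ and $\tau$.

For given $d$ and $R$, we consider three classes of environments, each with a coefficient $\kappa$.

- $\mathsf{Fin}(N)$: every $\mathcal T(s)$ has at most $N$ elements. Here $\kappa=\sqrt N$.
- $\mathsf{Poly}(D,k)$: every $\mathcal T(s)$ is a convex body in $\mathbb R^D$, and each $r_\theta(s,\cdot)$ is a polynomial of degree at most $k$. Here $\kappa=(D+R)^k$.
- $\mathsf{Conc}(D,k)$: as in $\mathsf{Poly}(D,k)$, and in addition $r_\theta(s,\cdot)$ is concave on $\mathcal T(s)$ for all $\theta\in\Theta$. Here $\kappa=D^k$.

We set $\chi=N$ for the first class and $\chi=1$ for the others. For the first class, $c_k$ and $C_k$ are universal.

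### 2.2 Sampling Procedure and Demonstration Model

We observe $n$ independent pairs $(s^i,\tau^i)$ with $s^i\sim\rho$ and $\tau^i\sim p_{\theta^\star}(\cdot\mid s^i)$, where

$$p_\theta(\tau\mid s)\propto\exp(r_\theta(s,\tau))$$

is a density with respect to counting or Lebesgue measure on $\mathcal T(s)$. The minimax risk of an environment is

$$\mathcal M_n(\mathcal E)=\inf_{\hat\pi}\sup_{\theta^\star\in\Theta}\mathbb E[\mathsf{SubOpt}(\hat\pi)].$$

Let $\Sigma_{\mathsf{unif}}$ be the $\rho$-average of the covariance of $\phi(s,\cdot)$ under the uniform distribution on $\mathcal T(s)$. For an optimal policy $\pi^\star$, the population version of the coverage coefficient in (1) is, up to a constant,

$$\Lambda=\big\|\mathbb E_{s\sim\rho}\,\phi(s,\pi^\star(s))\big\|_{\Sigma_{\mathsf{unif}}^{-1}}.$$

### 2.3 Organization

Section 3 gives upper and lower bounds for the three classes. Section 4 treats a single initial state. All proofs are in Appendix A.

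## 3 Learning from Demonstrations

### 3.1 Algorithm: Greedy MLE

We analyze the estimator and policy

$$\hat\theta\in\arg\min_{\theta\in\Theta}\ell_{\mathcal D}(\theta),\qquad \ell_{\mathcal D}(\theta)=-\frac1n\sum_{i=1}^n\log p_\theta(\tau^i\mid s^i),\qquad \hat\pi_{\mathsf{MLE}}(s)\in\arg\max_\tau r_{\hat\theta}(s,\tau).$$

Ties may be broken by any measurable rule. The first lemma converts closeness of two demonstrators into near-optimality of a greedy choice.

**Lemma 3.1.** *In each of the three classes, fix $s$ and $\theta,\theta'\in\Theta$. Let $b$ maximize $r_{\theta'}(s,\cdot)$, and write $\mathsf{Hel}=\mathsf{Hel}(p_\theta(\cdot\mid s),p_{\theta'}(\cdot\mid s))$. Then*

$$\mathsf{gap}_\theta(s,b)\le C_k\,\kappa\,\mathsf{Hel}+18\chi R\,\mathsf{Hel}^2.$$

The proof is in Appendix A.2. Combining the lemma with the convergence of the MLE gives the upper bound, proved in Appendix A.3.

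**Theorem 3.2.** *Let $\iota=d\log(1+2Rn)+\log(1/\delta)$. In each of the three classes, with probability at least $1-\delta$,*

$$\mathsf{SubOpt}(\hat\pi_{\mathsf{MLE}})\le C_k\Big(\kappa\sqrt{\frac\iota n}+\frac{\chi R\,\iota}{n}\Big).$$

*The same bound holds in expectation with $\iota=d\log(1+2Rn)$. Moreover, in every fixed environment,*

$$\limsup_{n\to\infty}\ \sqrt n\,\sup_{\theta^\star\in\Theta}\mathbb E[\mathsf{SubOpt}(\hat\pi_{\mathsf{MLE}})]\le C_k\,\kappa\sqrt d.$$

**Remark 3.3 (Why pessimism is not needed).** With comparisons, the greedy MLE policy can fail because it selects a poorly covered action (Zhu, Jordan and Jiao, 2023, Theorem 3.9). With demonstrations, the sampling distribution depends on the reward. The optimal trajectory is a mode of the true distribution, and the selected trajectory is a mode of the fitted one. Lemma 3.1 only has to compare the two distributions at these modes.

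### 3.2 Lower Bounds

**Theorem 3.4.** *Let $d\ge2$ and $R\ge1$. Assume $N\ge2$ for $\mathsf{Fin}$, and $k\ge2$ and $D\ge2k+1$ for $\mathsf{Poly}$.*

*(a) Each class contains an environment $\mathcal E$ such that, for all $n$,*

$$\mathcal M_n(\mathcal E)\ge c_k\min\big\{1,\kappa\sqrt{d/n}\big\}.$$

*(b) If $N\ge4$ and $R\ge1+\log N$, the environment in $\mathsf{Fin}(N)$ can be chosen so that every $\theta^\star\in\Theta$ has an optimal policy with $\Lambda\le C$.*

*(c) For each $n$, each class contains an environment with $\mathcal M_n(\mathcal E)\ge\frac R8\min\{1,d/n\}$.*

Concavity without a degree bound is not enough for a polynomial rate.

**Theorem 3.5.** *For $d\ge2$, there is an environment with convex trajectory sets in $\mathbb R^D$ and $R=1$, in which every reward is the minimum of two affine functions of $\tau$, such that for all $n$,*

$$\mathcal M_n(\mathcal E)\ge c\min\big\{1,\sqrt{2^Dd/n}\big\}.$$

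Both theorems are proved in Appendix A.4. Let $n(\varepsilon)$ be the least $n$ for which $\mathcal M_n(\mathcal E)\le\varepsilon$ throughout a class. Theorems 3.2 and 3.4 immediately give the following.

**Corollary 3.6.** *Under the conditions of Theorem 3.4, each class satisfies*

$$\sup_{\mathcal E}\ \limsup_{n\to\infty}\sqrt n\,\mathcal M_n(\mathcal E)=\Theta_k(\kappa\sqrt d).$$

*For $\varepsilon\le c_k$, the two convex classes have $n(\varepsilon)=\widetilde\Theta(d\kappa^2/\varepsilon^2+dR/\varepsilon)$. For $\varepsilon\le\min\{c,1/R\}$, the class $\mathsf{Fin}(N)$ has $n(\varepsilon)=\widetilde\Theta(dN/\varepsilon^2)$.*

**Remark 3.7 (Splitting into comparisons).** For $N=2^H$, the instance in part (b) is a binary-action MDP of horizon $H$ with per-step rewards bounded by a constant. It requires $\Omega(d\,2^H/\varepsilon^2)$ demonstrations despite bounded coverage. Hence neither splitting nor any other processing of the data can make (1) polynomial in the horizon.

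## 4 Learning from a Single Initial State

We now fix one initial state and a convex body $\mathcal T\subset\mathbb R^D$. The features are $\phi(\tau)=\Phi\tau$, where $\Phi\in\mathbb R^{d\times D}$ has rank $d$. We drop Assumption 2.1 and take $\Theta=\mathbb R^d$.

Almost surely, the empirical feature mean lies in the interior of $\phi(\mathcal T)$. The MLE therefore exists, is unique, and matches that mean. Define

$$w_{\mathcal E}=w\big(\Sigma_{\mathsf{unif}}^{-1/2}\phi(\mathcal T)\big).$$

**Theorem 4.1.** *For every such environment and every $n\ge D^2$,*

$$c\,\frac{w_{\mathcal E}}{\sqrt n}\ \le\ \mathcal M_n(\mathcal E)\ \le\ \sup_{\theta^\star\in\mathbb R^d}\mathbb E[\mathsf{SubOpt}(\hat\pi_{\mathsf{MLE}})]\ \le\ CD\sqrt{\frac{\log(2d)}n}.$$

**Corollary 4.2.** *Let $n\ge D^2$.*

*(a) If $\mathcal T$ is the standard simplex and $\phi$ records its first $d$ coordinates, then $\mathcal M_n(\mathcal E)=\Theta\big(D\sqrt{\log(2d)/n}\big)$.*

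*(b) If $d=D$, every convex body has $\mathcal M_n(\mathcal E)\ge cD/\sqrt n$. The cube attains this rate.*

The proofs are in Appendices A.5 and A.6. The condition $n\ge D^2$ does not restrict the sample complexity for $\varepsilon\le c$, because the lower bounds are still of at least constant order at $n=D^2$.

**Remark 4.3 (The role of mean width).** Let $\omega_D$ be the supremum of the Gaussian width over isotropic bodies in $\mathbb R^D$. For $d=D$, our proof shows that the worst-case risk is $\Theta(\omega_D/\sqrt n)$. Determining this risk is thus equivalent to determining the order of $\omega_D$. Using Milman (2015) in place of Bizeul (2026) gives the upper bound of Theorem 4.1 with $\log^2(2d)$ in place of $\sqrt{\log(2d)}$.

## 5 Conclusion

We have found the minimax cost of learning an optimal policy from max-entropy demonstrations. It is linear in the number of trajectories in general, and polynomial in the horizon for convex problems with rewards of bounded degree. Greedy MLE attains these rates. Several questions remain.

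1. For $\mathsf{Fin}(N)$, our upper and lower bounds differ in the $1/n$ term, which matters when $\varepsilon>1/R$. Pessimism might help there. We also do not know whether the logarithm in Theorem 3.2 is necessary at finite $n$.
2. Theorem 4.1 does not cover $n<D^2$. Do polylogarithmically many demonstrations always suffice for sub-optimality $D/100$?
3. Our upper bounds use deterministic transitions and a correctly specified model. The rates without these assumptions are open.

## A Remaining Proofs

### A.1 Known Results

**(F1) Remez and Markov inequalities** (Borwein and Erdélyi, 1995). Let $P$ be a univariate polynomial of degree at most $k$. If $E\subset[0,1]$ has measure $|E|>0$, then $\max_{[0,1]}|P|\le(4/|E|)^k\sup_E|P|$. If $P$ varies by at most $R$ on $[0,1]$, then $|P'|\le k^2R$ there.

**(F2) Log-concave moments.** Linear images and convolutions preserve log-concavity. A centered real log-concave variable $Z$ satisfies $\mathbb EZ^4\le C(\mathbb EZ^2)^2$. It also satisfies $|\mathbb EZ^3|\le2(\mathbb EZ^2)^{3/2}$ (Bubeck and Eldan, 2015, Lemma 2).

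**(F3) Self-concordance** (Nesterov, 2004, Section 4.1). Let $F$ be smooth on $\mathbb R^d$ with positive definite Hessian, and suppose $|\nabla^3F[u,u,u]|\le2(\nabla^2F[u,u])^{3/2}$. Put $\Sigma=\nabla^2F(\theta)$. If $t=\|\Delta\|_\Sigma<1$, then

$$(1-t)^2\Sigma\preceq\nabla^2F(\theta+\Delta)\preceq(1-t)^{-2}\Sigma.$$

If $z=\|\nabla F(\theta)\|_{\Sigma^{-1}}<1$, the minimizer of $F$ is within distance $z/(1-z)$ of $\theta$ in $\|\cdot\|_\Sigma$.

**(F4) Ball's bodies** (Ball, 1988). If $q$ is an even log-concave density on $\mathbb R^d$ and $j\ge1$, then

$$K_j=\Big\{z:\ j\int_0^\infty u^{j-1}q(uz)\,du\ge q(0)\Big\}$$

is a symmetric convex body.

**(F5) Isotropic bodies.** Every isotropic convex body $L\subset\mathbb R^d$ satisfies $w(L)\le Cd\sqrt{\log(2d)}$ (Bizeul, 2026, Theorem 1.1) and $\mathrm{vol}(L)^{1/d}\ge c$ (Klartag and Lehec, 2025).

### A.2 Proof of Lemma 3.1

We begin with a radial representation. Part (i) is classical (Olshen and Savage, 1970).

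**Lemma A.1.** *Let $r$ be continuous on a convex body $\mathcal T\subset\mathbb R^D$, with maximizer $a$. Let $X$ have density proportional to $e^r$. In each case below, $X$ has the law of $a+U(Y-a)$, with $Y\in\mathcal T$ and $U\in[0,1]$.*

*(i) If $r$ is concave, we can take $U$ independent of $Y$, with density $Du^{D-1}$.*

*(ii) If $r$ is a polynomial of degree at most $k$ and range at most $R$, we can take the conditional density of $U$ given $Y$ to be at most $e^2(D+k^2R)$.*

*Proof.* Let $Y$ be the last point of $\mathcal T$ on the ray from $a$ through $X$. In polar coordinates around $a$, the conditional density of $U$ given $Y$ is

$$\varrho(u)\propto u^{D-1}\exp\big(r(a+u(Y-a))\big).\tag{2}$$

For (i), the law of $X$ is a mixture of uniform distributions on superlevel sets of $r$. Each of these sets is convex and contains $a$. Apply (2) to each set with a constant function in place of $r$. The resulting density $Du^{D-1}$ depends on neither the set nor $Y$.

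For (ii), fix $u_0\in[0,1]$ and put $\lambda=1/(D+k^2R)$. Consider the interval $[(1-\lambda)u_0,(1-\lambda)u_0+\lambda]$, which lies in $[0,1]$ and contains $u_0$. On it, Markov's inequality in (F1) gives

$$\varrho(u)\ge(1-\lambda)^{D-1}e^{-k^2R\lambda}\varrho(u_0)\ge e^{-2}\varrho(u_0).$$

Integrating over the interval gives $\varrho(u_0)\le e^2/\lambda$. ∎

**Reduction to the two modes.** Suppress $s$. Let $a$ maximize $r_\theta$, and put $\zeta=\log(p_{\theta'}/p_\theta)$ and $g=\mathsf{gap}_\theta(b)$. Then

$$\zeta(b)-\zeta(a)=[r_{\theta'}(b)-r_{\theta'}(a)]+[r_\theta(a)-r_\theta(b)]\ge g.$$

So $|\zeta(a)|\ge g/2$ or $|\zeta(b)|\ge g/2$. Since $|1-e^{x/2}|\ge\frac13\min\{1,|x|\}$, we have

$$\mathsf{Hel}^2\ge\tfrac19\,\mathbb E_{X\sim p_\theta}\min\{1,\zeta(X)^2\},\tag{3}$$

and the same inequality holds with $X\sim p_{\theta'}$.

**Finite sets.** Both $p_\theta(a)$ and $p_{\theta'}(b)$ are at least $1/N$. Thus (3) gives $\mathsf{Hel}^2\ge\min\{1,g^2/4\}/(9N)$. If $g\le2$, then $g\le6\sqrt N\,\mathsf{Hel}$. Otherwise $g\le R\le9NR\,\mathsf{Hel}^2$.

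**Convex sets.** Let $W=D$ for $\mathsf{Conc}$ and $W=e^2(D+k^2R)$ for $\mathsf{Poly}$. Represent $X\sim p_\theta$ as in Lemma A.1, so that $U$ has conditional density at most $W$.

Given $Y$, the function $P(u)=\zeta(a+u(Y-a))$ is a polynomial of degree at most $k$ with $P(0)=\zeta(a)$. By Remez's inequality, the set

$$\{u\in[0,1]:|P(u)|<|\zeta(a)|/(8W)^k\}$$

has measure at most $1/(2W)$. Hence $|\zeta(X)|\ge|\zeta(a)|/(8W)^k$ with probability at least $1/2$. The same argument applies to $p_{\theta'}$ and $b$. Therefore (3) gives

$$\mathsf{Hel}^2\ge\frac1{18}\min\Big\{1,\frac{g^2}{4(8W)^{2k}}\Big\}.$$

Either $g\le2\sqrt{18}\,(8W)^k\,\mathsf{Hel}$, or $g\le R\le18R\,\mathsf{Hel}^2$. Since $(8W)^k\le C_k\kappa$, the lemma follows. ∎

### A.3 Proof of Theorem 3.2

Write $\mathsf H^2(\theta)=\mathbb E_{s\sim\rho}\mathsf{Hel}^2(p_{\theta^\star}(\cdot\mid s),p_\theta(\cdot\mid s))$. Lemma 3.1 and Jensen's inequality give

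$$\mathsf{SubOpt}(\hat\pi_{\mathsf{MLE}})\le C_k\kappa\,\mathsf H(\hat\theta)+18\chi R\,\mathsf H^2(\hat\theta).\tag{4}$$

Both bounds on $\mathsf H(\hat\theta)$ below use standard arguments; see, e.g., Zhang (2006) for the first.

**The finite-sample bound.** Define the semi-norm $\|\theta\|_{\mathrm{osc}}=\sup_{s,\tau,\tau'}|r_\theta(s,\tau)-r_\theta(s,\tau')|$. It satisfies $|\log p_\theta-\log p_{\theta'}|\le\|\theta-\theta'\|_{\mathrm{osc}}$. By a volume argument, $\Theta$ contains a $1/n$-net for this semi-norm of size at most $(1+2Rn)^d$.

For fixed $\theta$,

$$\mathbb E\exp\Big(\frac n2\big[\ell_{\mathcal D}(\theta^\star)-\ell_{\mathcal D}(\theta)\big]\Big)=\big(1-\mathsf H^2(\theta)/2\big)^n\le e^{-n\mathsf H^2(\theta)/2}.$$

By Markov's inequality and a union bound, with probability at least $1-\delta$ every net point satisfies

$$\mathsf H^2(\theta)\le\ell_{\mathcal D}(\theta)-\ell_{\mathcal D}(\theta^\star)+2\iota/n.$$

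The net point $\bar\theta$ nearest to $\hat\theta$ has $\ell_{\mathcal D}(\bar\theta)\le\ell_{\mathcal D}(\theta^\star)+1/n$. In every state, $\mathsf{Hel}^2(p_{\bar\theta},p_{\hat\theta})\le\mathsf{KL}(p_{\bar\theta}\|p_{\hat\theta})\le1/n$. The triangle inequality now gives $\mathsf H^2(\hat\theta)\le(4\iota+4)/n\le8\iota/n$.

Substituting into (4) proves the high-probability bound. Integrating over $\delta$ proves the bound in expectation.

**The asymptotic bound.** Directions in the kernel of $\Sigma_{\mathsf{unif}}$ do not change $p_\theta(\cdot\mid s)$ for $\rho$-almost every $s$. Projecting them out, we may assume $\Sigma_{\mathsf{unif}}\succ0$.

Let $\Sigma=\mathbb E_s\mathrm{Cov}_{\theta^\star}(\phi\mid s)$, so that $\Sigma\succeq e^{-R}\Sigma_{\mathsf{unif}}$. Since the features are bounded, there is $b_0>0$, independent of $\theta^\star$, such that $\|\Delta\|_\Sigma\le b_0$ implies $\|\Delta\|_{\mathrm{osc}}\le1$.

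Put $z=\|\nabla\ell_{\mathcal D}(\theta^\star)\|_{\Sigma^{-1}}$, so that $\mathbb Ez^2\le d/n$. By Hoeffding's inequality, the event

$$\nabla^2\ell_{\mathcal D}(\theta^\star)\succeq\Sigma/2,\qquad z<b_0/(4e)$$

fails with probability exponentially small in $n$, uniformly in $\theta^\star$.

When $\|\Delta\|_\Sigma\le b_0$, the densities along the segment from $\theta^\star$ to $\theta^\star+\Delta$ are within a factor $e$ of $p_{\theta^\star}$. So are all variances. On the event above, this gives

$$\ell_{\mathcal D}(\theta^\star+\Delta)-\ell_{\mathcal D}(\theta^\star)\ge\frac{\|\Delta\|_\Sigma^2}{4e}-z\|\Delta\|_\Sigma.$$

By convexity, $\|\hat\theta-\theta^\star\|_\Sigma\le4ez$. Bounding the squared Hellinger distance by the KL divergence gives $\mathsf H^2(\hat\theta)\le\frac e2\|\hat\theta-\theta^\star\|_\Sigma^2$.

Hence $\mathbb E\,\mathsf H^2(\hat\theta)\le8e^3d/n+o(1/n)$, uniformly in $\theta^\star$. The claim follows from (4). ∎

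### A.4 Proof of Theorems 3.4 and 3.5

**A product construction.** Take $m=d-1$ equally likely initial states $s\in\{1,\dots,m\}$, all with the same trajectory set $\mathcal T$. For functions $f$ and $g$ on $\mathcal T$ with $0\le g\le1$, let

$$r_\theta(s,\tau)=\theta_0f(\tau)+\theta_sg(\tau).$$

Suppose that for each $0<\eta\le\eta_0\le1/2$, the set $\Theta$ contains $\{\alpha\}\times\{\beta_0,\beta_1\}^m$ with $\beta_1-\beta_0=2\eta$. Put $r_i=\alpha f+\beta_ig$ and $p_i\propto e^{r_i}$ for $i\in\{0,1\}$. Suppose also that

$$\Gamma:=\max r_0+\max r_1-\max(r_0+r_1)\ge\eta/4,\qquad \mathbb E_{p_0}g^2\le V.$$

We claim that

$$\mathcal M_n(\mathcal E)\ge\frac1{16}\min\Big\{\eta_0,\sqrt{\frac m{8Vn}}\Big\}.\tag{5}$$

We use Assouad's method (Yu, 1997). Take $\eta$ equal to the minimum in (5). Since $\log x\le x-1$, and $e^x-1-x\le x^2$ on $[0,1]$,

$$\mathsf{KL}(p_0\|p_1)=\log\mathbb E_{p_0}e^{2\eta g}-2\eta\,\mathbb E_{p_0}g\le4\eta^2V\le\frac m{2n}.$$

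Two parameters that differ only at state $s$ therefore give sample laws with KL divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

For every trajectory at $s$, its gaps under the two parameters sum to at least $\Gamma$. Thus the two expected gaps of any learner sum to at least $\Gamma/2$. Averaging over the hypercube and over $s$ gives risk at least $\Gamma/4$, which proves (5).

**Finite sets.** Fix $\tau_0\in\mathcal T$, where $|\mathcal T|=N$. Take $f=0$, $g=1\{\tau=\tau_0\}$ and $\Theta=[-\frac12,\frac12]^d$. With $\alpha=0$, $(\beta_0,\beta_1)=(-\eta,\eta)$ and $\eta_0=1/2$, we have $\Gamma=\eta$ and $V=1/N$. This proves (a) for $\mathsf{Fin}(N)$.

**Finite sets with bounded coverage.** Partition $\mathcal T$ into $\{\tau_0\},\mathcal T_1,\mathcal T_2,\mathcal T_3$ with $|\mathcal T_1|=|\mathcal T_2|=\lfloor N/4\rfloor$. Then $|\mathcal T_3|\ge N/4$. On these four sets, let $(f,g)$ equal

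$$(0,1),\quad(-1,1),\quad(-1,0),\quad(0,0),$$

respectively. Take $\Theta=[0,\log N]\times[-\frac12,\frac12]^m$, $\alpha=\log N$, $(\beta_0,\beta_1)=(-\eta,\eta)$ and $\eta_0=1/2$. Then $\Gamma=\eta$ and

$$\mathbb E_{p_0}g^2\le\frac{1+|\mathcal T_1|/N}{|\mathcal T_3|}\le\frac5N.$$

The last three values of $(f,g)$ are affinely independent, and each has uniform probability at least $1/8$. Hence $\Sigma_{\mathsf{unif}}\succeq c\,\mathrm{diag}(1,1/m,\dots,1/m)$.

Every $\theta\in\Theta$ has an optimal policy that uses only $\tau_0$ and $\mathcal T_3$. Its mean feature is $(0,x_1/m,\dots,x_m/m)$ with $x_s\in\{0,1\}$, so $\Lambda\le C$. This proves (b).

To realize Remark 3.7, take $\mathcal T=\{0,1\}^H$ and let $\mathcal T_1\cup\mathcal T_2$ be the trajectories whose first action is $1$. Spread the reward $\theta_0f$ equally over the $H$ steps, and pay $\theta_sg$ at the last step.

**The convex trajectory set.** In the remaining constructions, the agent spends from a unit budget over $D$ periods:

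$$\mathcal T=\Big\{\tau\in\mathbb R_+^D:\ \sum_h\tau_h\le1\Big\}.$$

Rewards depend only on $t=\tau_1$. Under the uniform distribution, $t$ has density $D(1-t)^{D-1}$ on $[0,1]$.

**Concave polynomials.** Take $f=t$, $g=t^k$ and $\Theta=[0,\frac12]\times[-\frac12,0]^m$. All rewards are concave and have range at most $1$. Set $\alpha=k\eta$, $(\beta_0,\beta_1)=(-2\eta,0)$ and $\eta_0=1/(4k)$.

We have $\max r_1=k\eta$ and $\max(r_0+r_1)=2\eta(k-1)$. Evaluating at $t=1-1/k$ gives $\max r_0\ge\eta(k-1-2/e)$. Thus $\Gamma\ge(1-2/e)\eta\ge\eta/4$.

Since $p_0$ is at most $e$ times the uniform density,

$$\mathbb E_{p_0}g^2\le e\binom{D+2k}{2k}^{-1}\le\frac{e\,(2k)!}{D^{2k}}.$$

Now (5) proves (a) for $\mathsf{Conc}(D,k)$.

**General polynomials.** Take $f=-t(1-t)$, $g=t^k$ and $\Theta=[0,R]\times[-\frac12,\frac12]^m$. The range is at most $R/4+1/2\le R$. With $\alpha=R$, $(\beta_0,\beta_1)=(-\eta,\eta)$ and $\eta_0=1/2$, we have $\Gamma=\eta$.

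Under $p_0$, the density of $t$ is proportional to $(1-t)^{D-1}e^{-Rt(1-t)-\eta t^k}$. Integrating over $[0,1/(D+R)]$ shows that its normalizing constant is at least $e^{-3}/(D+R)$.

Put $A=D-1-2k+R$. Then $A\ge1$, so $A\ge(D+R)/(2k+2)$. Using $1-t\le e^{-t(1-t)}$ and then symmetry about $t=1/2$,

$$\int_0^1t^{2k}(1-t)^{D-1}e^{-Rt(1-t)}dt\le\int_0^1[t(1-t)]^{2k}e^{-At(1-t)}dt\le2\int_0^\infty t^{2k}e^{-At/2}dt.$$

The right side equals $2(2k)!\,(2/A)^{2k+1}$. We may therefore take $V=C_k(D+R)^{-2k}$, which proves (a) for $\mathsf{Poly}(D,k)$.

**Two linear pieces.** Take $f=t$, $g=\max\{2t-1,0\}$ and $\Theta=[0,\frac12]\times[-\frac12,0]^m$. Set $\alpha=2\eta$, $(\beta_0,\beta_1)=(-2\eta,0)$ and $\eta_0=1/4$.

The maxima of $r_0$, $r_1$ and $r_0+r_1$ are $\eta$, $2\eta$ and $2\eta$, so $\Gamma=\eta$. Also $\mathbb E_{p_0}g^2\le e\,\mathbb P_{\mathsf{unif}}(t>1/2)=e\,2^{-D}$. This proves Theorem 3.5.

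**Unseen states.** For (c), we use the missing-mass construction familiar from imitation learning (Rajaraman et al., 2020). Give each of $d$ states probability $1/(2\max\{n,d\})$, and put the remaining mass on a state with zero reward. Let $r_\theta(s,\tau)=\theta_sg(\tau)$ and $\Theta=[-R,R]^d$, where $g=1\{\tau=\tau_0\}$ in the finite case and $g=t$ in the convex cases.

Draw the $\theta_s$ independently and uniformly from $\{\pm R\}$. Each of the $d$ states is absent from the sample with probability at least $1/2$. In that case, the learner's conditional expected gap there is $R/2$. The Bayes risk is thus at least $dR/(8\max\{n,d\})$. ∎

### A.5 Proof of Theorem 4.1

Let $\Psi(\theta)=\log\int_{\mathcal T}e^{\langle\theta,\phi\rangle}$, and let $\Sigma_\theta=\nabla^2\Psi(\theta)$ be the feature covariance under $p_\theta$. The third derivative of $\Psi$ is a third central moment. By (F2), both $\Psi$ and $\ell_{\mathcal D}$ satisfy the hypothesis of (F3).

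We will use the following radius bound:

$$|P(x)-\mathbb EP(X)|\le(D+1)\sqrt{\mathrm{Var}\,P(X)}\tag{6}$$

for $X$ uniform on a convex body in $\mathbb R^D$, any point $x$ of the body, and any affine $P$ (Kannan, Lovász and Simonovits, 1995). In particular, an isotropic body in $\mathbb R^d$ lies in the ball of radius $d+1$ about the origin.

We need two lemmas. The first is a standard symmetrization bound.

**Lemma A.2.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. centered log-concave vectors in $\mathbb R^d$ with covariance $Q$, and let $n\ge d^2$. For every compact convex $K$,*

$$\mathbb E\,h_K\Big(\sum_i\xi_i\Big)\le C\sqrt{n\|Q\|_{\mathrm{op}}}\;w(K).$$

*Proof.* Assume $\|Q\|_{\mathrm{op}}=1$. Let $\epsilon_i$ be independent signs and $G_i$ independent standard normal variables. Symmetrization and Jensen's inequality give

$$\mathbb E\,h_K\Big(\sum_i\xi_i\Big)\le2\,\mathbb E\,h_K\Big(\sum_i\epsilon_i\xi_i\Big)\le\sqrt{2\pi}\;\mathbb E\,h_K\Big(\sum_iG_i\xi_i\Big).$$

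Given the $\xi_i$, the last sum is Gaussian with covariance $M=\sum_i\xi_i\xi_i^\top$. Adding an independent centered Gaussian vector can only increase the expectation of a convex function. The conditional expectation of $h_K$ is therefore at most $\|M\|_{\mathrm{op}}^{1/2}w(K)$.

By (F2), $\mathbb E|\xi_1|^4\le Cd^2$. Bounding $M-nQ$ in Frobenius norm gives $\mathbb E\|M\|_{\mathrm{op}}\le n+\sqrt{n\,\mathbb E|\xi_1|^4}\le Cn$. ∎

The second lemma encloses all near-optimal trajectories in one isotropic body, uniformly in the size of $\theta$. The comparison of level sets with Ball's bodies follows an idea of Klartag and Milman (2005).

**Lemma A.3.** *For every $\theta\in\mathbb R^d$, there is a symmetric isotropic convex body $L\subset\mathbb R^d$ such that*

$$\Sigma_\theta^{-1/2}\big(\phi(x)-\phi(y)\big)\in C\,\frac Dd\,L\qquad\text{whenever }\mathsf{gap}_\theta(x),\ \mathsf{gap}_\theta(y)\le D.$$

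*Proof.* After a linear change of features, assume $\Sigma_\theta=I$. Let $X,X'\sim p_\theta$ be independent, and let $q$ be the density of $\phi(X)-\phi(X')$. It is continuous, even and log-concave, with covariance $2I$. Put $\lambda=d/(2D)\le1/2$.

Consider $X_x=(1-\lambda)X+\lambda x$. Its density at $(1-\lambda)v+\lambda x$ is $(1-\lambda)^{-D}p_\theta(v)$. Moreover,

$$\frac{p_\theta((1-\lambda)v+\lambda x)}{p_\theta(v)}=e^{\lambda(r_\theta(x)-r_\theta(v))}\ge e^{-\lambda D}.$$

Since $(1-\lambda)^{-D}\le e^{2\lambda D}$, the density of $X_x$ is at most $e^{3d/2}p_\theta$. The same holds for $X'_y=(1-\lambda)X'+\lambda y$.

Let $z=\lambda(\phi(x)-\phi(y))$. It follows that

$$\phi(X_x)-\phi(X'_y)=(1-\lambda)\big(\phi(X)-\phi(X')\big)+z$$

has density at most $e^{3d}q$. This holds everywhere, by continuity. Evaluating at $z$ gives $q(z)\ge e^{-3d}q(0)$.

Since $q$ is nonincreasing along rays from the origin,

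$$(d+2)\int_0^\infty u^{d+1}q(ue^{-3}z)\,du\ge e^{3(d+2)}q(z)\ge q(0).$$

Hence $z\in e^3K_{d+2}$, in the notation of (F4).

It remains to compute the covariance of $K_{d+2}$. For a unit vector $v$, the function $u\mapsto q(uv)/q(0)$ is the tail function of a nonnegative random variable. The radius of $K_j$ in direction $v$ is the $L^j$ norm of that variable. Thus $K_d\subset K_{d+2}$. Polar integration gives

$$\mathrm{vol}(K_d)=\frac1{q(0)},\qquad\int_{K_{d+2}}vv^\top dv=\frac{2I}{q(0)}.$$

So the uniform distribution on $K_{d+2}$ has covariance $\sigma^2I$ with $\sigma^2\le2$. Take $L=K_{d+2}/\sigma$. ∎

**Upper bound: a crude estimate.** Write $\Sigma=\Sigma_{\theta^\star}$ and $\mathsf{gap}=\mathsf{gap}_{\theta^\star}$. Let $a$ be an optimal trajectory and $b$ the greedy MLE trajectory. Define

$$\bar\xi=\Sigma^{-1/2}\Big(\frac1n\sum_i\phi(\tau^i)-\nabla\Psi(\theta^\star)\Big).$$

We have $\mathbb E|\bar\xi|^2=d/n$. By (F2), each coordinate of $\bar\xi$ has fourth moment at most $C/n^2$. Hence $\mathbb E|\bar\xi|^4\le Cd^2/n^2$.

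Apply Lemma A.1(i) to $X\sim p_{\hat\theta}$ and its mode $b$. Since $\mathsf{gap}$ is affine and nonnegative, $\mathsf{gap}(X)\ge(1-U)\,\mathsf{gap}(b)$. Taking expectations and using that the MLE matches the empirical feature mean,

$$\mathsf{gap}(b)\le(D+1)\,\mathbb E_{\hat\theta}\,\mathsf{gap}(X)=\frac{D+1}n\sum_i\mathsf{gap}(\tau^i).$$

Now let $X\sim p_{\theta^\star}$. By (2), on each ray from $a$, the variable $\mathsf{gap}(X)$ is either zero or a $\mathrm{Gamma}(D,1)$ variable conditioned to lie below a threshold (compare Kalai and Vempala, 2006). Thus $\mathbb E\,\mathsf{gap}(X)\le D$ and $\|\theta^\star\|_\Sigma^2=\mathrm{Var}\,\mathsf{gap}(X)\le D(D+1)$. By Cauchy–Schwarz,

$$\mathsf{gap}(b)\le(D+1)\big(D+\|\theta^\star\|_\Sigma|\bar\xi|\big)\le(D+1)^2(1+|\bar\xi|).\tag{7}$$

**Upper bound: a local estimate.** Suppose $|\bar\xi|\le c_0$, for a small universal $c_0\le1/4$. Put $\Delta=\hat\theta-\theta^\star$ and $t=\|\Delta\|_\Sigma$. By (F3), $t\le\frac43|\bar\xi|$.

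We have $\nabla\Psi(\hat\theta)-\nabla\Psi(\theta^\star)=\Sigma^{1/2}\bar\xi$. Integrating the Hessian bounds of (F3) along the segment therefore gives

$$|\Sigma^{1/2}\Delta-\bar\xi|\le\frac{t^2}{1-t}\le3|\bar\xi|^2.$$

Choose $b'$ on the segment from $a$ to $b$ with $\mathsf{gap}(b')=\min\{\mathsf{gap}(b),D\}$. Since $r_{\hat\theta}(b')\ge r_{\hat\theta}(a)$, Lemma A.3 gives

$$\min\{\mathsf{gap}(b),D\}\le\langle\Delta,\phi(b')-\phi(a)\rangle\le C\frac Dd\,h_L(\Sigma^{1/2}\Delta).$$

The body $L$ has radius at most $d+1$, so the right side is at most $CDt$. This is less than $D$ when $c_0$ is small enough. Consequently,

$$\mathsf{gap}(b)\le C\frac Dd\,h_L(\bar\xi)+CD|\bar\xi|^2.\tag{8}$$

**Combining the estimates.** When $|\bar\xi|>c_0$, the bound (7) is at most $CD^2|\bar\xi|^4$. The body $L$ is deterministic and $h_L\ge0$. So (8) and Lemma A.2 give

$$\mathbb E\,\mathsf{gap}(b)\le C\Big(\frac Dd\cdot\frac{w(L)}{\sqrt n}+\frac{Dd}n+\frac{D^2d^2}{n^2}\Big).$$

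Since $d\le D\le\sqrt n$, each of the last two terms is at most $D/\sqrt n$. The upper bound follows from (F5).

**Lower bound.** We use Gaussian integration by parts, as in the van Trees method (Gill and Levit, 1995). After an affine change of features, assume $\nabla\Psi(0)=0$ and $\Sigma_0=I$. Let $K=\phi(\mathcal T)$, so that $w(K)=w_{\mathcal E}$. By (6), $K$ lies in the ball of radius $D+1$.

Draw $\theta\sim\mathcal N(0,\nu^2I)$, where $\nu=c_1/\sqrt n$ and $c_1\le1$. The expected optimal value is $\mathbb E\,h_K(\theta)=\nu\,w(K)$.

Put $S=\sum_i\phi(\tau^i)$. The posterior density is proportional to

$$\exp\big(\langle\theta,S\rangle-n\Psi(\theta)-|\theta|^2/(2\nu^2)\big).$$

The integral of its gradient vanishes, so

$$\mathbb E[\theta\mid\text{data}]=\nu^2\,\mathbb E[S-n\nabla\Psi(\theta)\mid\text{data}].$$

For any learner's output $\hat\tau$, this identity gives the first inequality below. The second is Lemma A.2, applied conditionally on $\theta$:

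$$\mathbb E\langle\theta,\phi(\hat\tau)\rangle\le\nu^2\,\mathbb E\,h_K\big(S-n\nabla\Psi(\theta)\big)\le C\nu^2\sqrt n\;w(K)\;\mathbb E\|\Sigma_\theta\|_{\mathrm{op}}^{1/2}.$$

By (F3), $\|\Sigma_\theta\|_{\mathrm{op}}^{1/2}\le2$ when $|\theta|\le1/2$. It is always at most $D+1$, and $\mathbb P(|\theta|>1/2)\le4d/n$. Since $n\ge D^2$, we obtain $\mathbb E\|\Sigma_\theta\|_{\mathrm{op}}^{1/2}\le10$.

The Bayes risk is therefore at least $\nu\,w(K)(1-10Cc_1)$. Choosing $c_1$ small enough completes the proof. ∎

### A.6 Proof of Corollary 4.2

For the simplex, the first $d$ coordinates have covariance

$$\Sigma_{\mathsf{unif}}=\frac1{(D+1)(D+2)}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{D+1}\Big)\preceq\frac I{(D+1)^2}.$$

The set $\phi(\mathcal T)$ is the convex hull of $0,e_1,\dots,e_d$. The Gaussian comparison used in Lemma A.2 gives

$$w_{\mathcal E}\ge(D+1)\,\mathbb E\max\{0,G_1,\dots,G_d\}\ge cD\sqrt{\log(2d)}.$$

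With Theorem 4.1, this proves (a).

When $d=D$, the body $K=\Sigma_{\mathsf{unif}}^{-1/2}\phi(\mathcal T)$ is a translate of an isotropic body. Urysohn's inequality and (F5) give $w_{\mathcal E}\ge cD\,\mathrm{vol}(K)^{1/D}\ge cD$. This proves the lower bound in (b).

For the cube, reparametrize so that $\Phi=I$. The likelihood and the greedy choice then separate across coordinates. Applying Theorem 4.1 in dimension one to each coordinate gives risk at most $CD/\sqrt n$. ∎
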